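# When does compression help normalized neural networks? A parity law

Claude

*Autonomous unpublished manuscript*

**Abstract**

A compressed neural network replaces n hidden neurons by k linear combinations of them. We ask whether it can do better than an ordinary network with k neurons. For the normalized activation functions $e^{-B|x-a_j|}/\sum_i e^{-B|x-a_i|}$, the answer depends on the parity of the input dimension $d\ge2$. On the Hölder class of order s, the least approximation error of a compressed hypothesis space has exact order $k^{-s/d}$ when d is even, and $k^{-s/d}+n^{-(d+1)/d}$ when d is odd. Hence compression improves the order precisely when d is odd and $s>d+1$. The main step is a sharp saturation theorem. In odd dimensions, one infinitely smooth function stays at distance at least $cn^{-(d+1)/d}$ from every network with n neurons, whatever its centers, coefficients and parameter B. Consequences for the excess error of least squares regression are derived.

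*Keywords:* Regression learning; Normalized neural networks; Compressed projection; Saturation

## 1. Introduction

In regression learning, the size of a neural network governs both the approximation error and the sample error. Cao, Zhang, and He (2009) studied networks whose activation functions are normalized exponentials of Euclidean distances, and estimated their approximation error by the modulus of continuity. Following the compressed least squares method of Maillard and Munos (2009), Zhang, Li, Sun, and Ji (2015) multiplied the n hidden outputs of such a network by a random $k\times n$ matrix and bounded the excess error of the resulting estimator.

A hypothesis space of dimension k can thus be obtained in two ways:

(1) **Choosing centers.** One uses only k neurons and places them as well as possible.

(2) **Compressing.** One uses $n>k$ neurons and retains k linear combinations of them.

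The second way still requires n neurons to be evaluated. It is therefore natural to ask whether it gains anything over the first, and how large n must then be. To our knowledge, this comparison has not been made. Known saturation theorems do not settle it, since they concern unnormalized sums and constrain the positions of the neurons (Liu, Mao, & Xu, 2026; Schaback & Wendland, 2002; Wenzel, 2026).

This paper makes three contributions. (1) In even dimensions, we show that uncompressed networks attain the order $n^{-s/d}$ for every smoothness s. (2) In odd dimensions, we prove that they saturate at the exact order $n^{-(d+1)/d}$, even when all parameters depend on the target. (3) We determine the optimal error of compressed spaces for all $k\le n$, and deduce how many neurons regression requires in the saturated range.

Section 2 fixes the notation. Section 3 gives the approximation and learning results. Section 4 compares them with earlier work, Section 5 works out an example, and Section 6 concludes. The two longer proofs are in the appendices.

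## 2. Preliminaries on normalized networks and regression learning

Let $d\ge2$ and $X=[-1,1]^d$, and let $\|\cdot\|_p$ be the norm of $L^p(X)$. For $B>0$ and centers $a_1,\dots,a_n\in\mathbb R^d$, put

$$K(x)=e^{-B|x|},\qquad K_j=K(\cdot-a_j),\qquad D=\sum_jK_j,\qquad \phi_j=K_j/D .$$

A network is a function $N=\sum_jc_j\phi_j$ with real coefficients. We write $\mathcal N_n$ for the set of all networks with at most n neurons. The parameter B, the coefficients and the centers are arbitrary, and centers may be repeated. A matrix A with k rows defines the compressed space

$$\mathcal G_k=\operatorname{span}\Big\{\sum_jA_{i,j}\phi_j:\ 1\le i\le k\Big\}\subset\mathcal N_n .$$

For $s>0$ and $r=\lceil s\rceil-1$, the class $\mathcal H^s$ consists of the functions on $\mathbb R^d$ whose derivatives of order at most r are bounded by 1, and whose derivatives of order r are $(s-r)$-Hölder with constant 1. For $2\le p\le\infty$ and $k\le n$, define

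$$E_{k,n}=\inf_{\mathcal G_k}\ \sup_{f\in\mathcal H^s}\ \inf_{g\in\mathcal G_k}\|f-g\|_p .$$

The first infimum is over B, A and at most n centers. In particular, $E_{k,k}$ is the error of the best uncompressed space with k neurons. The letters c and C denote positive constants that depend only on d and s unless otherwise stated, and $\asymp$ means equality up to such constants.

We need a few properties of K. By the triangle inequality,

$$K(x-y)K_j(y)\le K_j(x).\tag{1}$$

For $r=|x|>0$, set $\kappa_i(x)=(-r^{-1}\partial_r)^ie^{-Br}$. Induction gives

$$\kappa_i=(B/r)^i\,\pi_i\big(1/(Br)\big)\,K,\tag{2}$$

where $\pi_i$ is a polynomial with nonnegative coefficients and $\pi_i(0)=1$. It also gives $r^2\kappa_{i+2}=B^2\kappa_i+(2i+1)\kappa_{i+1}$. With $\mathcal L=B^2-\Delta$, it follows that

$$\partial_j\kappa_i=-x_j\kappa_{i+1},\qquad \mathcal L\kappa_i=(d-1-2i)\kappa_{i+1}\qquad(x\ne0).\tag{3}$$

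Parity enters through the factor $d-1-2i$, which never vanishes for even d. For $d=2\ell-1$, the Fourier transform of K is $\gamma_dB(B^2+|\xi|^2)^{-\ell}$ with $\gamma_d>0$, so that

$$\mathcal L^\ell K=\gamma_dB\,\delta_0.\tag{4}$$

Finally, let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution ρ on $X\times[-M,M]$ with regression function $f_\rho$. With $\mathcal E(g)=\int(g(x)-y)^2d\rho$, the excess error is

$$\mathcal E(g)-\mathcal E(f_\rho)=\int_X(g-f_\rho)^2d\rho_X .$$

## 3. Compressed approximation and regression learning

We start from two classical estimates.

**Lemma 3.1** (*See Lorentz, 1966; Pinkus, 1985*). *Every $f\in\mathcal H^s$ is within $C(q+1)^{-s}$, uniformly on X, of a polynomial of degree at most q. For every linear space of dimension at most k, some $f\in\mathcal H^s$ has $L^2(X)$ distance at least $ck^{-s/d}$ from it.*

In even dimensions, uncompressed networks attain this lower bound.

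**Theorem 3.2.** *Let d be even and $B>0$. For each n there are at most n distinct centers such that, for all $s>0$ and $f\in\mathcal H^s$,*

$$\inf_{N\in\operatorname{span}\{\phi_j\}}\|f-N\|_\infty\le Cn^{-s/d}.$$

**Proof.** On $\mathbb R^d\setminus\{0\}$, let $V_J=\operatorname{span}\{\partial^\alpha K:|\alpha|\le J\}$. We claim that $x^\alpha\kappa_i\in V_{2i}$ whenever $|\alpha|\le i$. This is clear for $i=0$. If it holds for i, then for $|\alpha|\le i$ the identities (3) give

$$\kappa_{i+1}=\frac{\mathcal L\kappa_i}{d-1-2i},\qquad x_jx^\alpha\kappa_{i+1}=(\partial_jx^\alpha)\kappa_i-\partial_j(x^\alpha\kappa_i).$$

Both functions lie in $V_{2i+2}$, which proves the claim.

Let q be the largest integer with $n'=\binom{2q+d}{d}\le n$. Take $a\notin X$ and the $n'$ centers $a+\tau\alpha$, where α runs over the multi-indices with $|\alpha|\le2q$. As $\tau\to0$, finite differences of the $K_j$ approximate each derivative of $K(\cdot-a)$ of order at most 2q, and $D\to n'K(\cdot-a)$. Both limits are uniform on X. By the claim, for every polynomial P of degree at most q, there are networks with these centers that converge to

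$$P(x)\,\Big(\frac{|a|}{B}\Big)^q\,\frac{\kappa_q(x-a)}{K(x-a)}.$$

By (2), this function tends to P uniformly on X as $|a|\to\infty$.

The space of such polynomials is finite dimensional. We may therefore choose first a and then τ so that every P is within $e^{-n}\|P\|_\infty$ of $\operatorname{span}\{\phi_j\}$. Since $q+1\ge cn^{1/d}$, Lemma 3.1 completes the proof. □

In odd dimensions, the upper bound contains a second term.

**Theorem 3.3.** *Let d be odd, $B>0$ and $k\le n$. There is a compressed space $\mathcal G_k$, built on at most n lattice centers, such that for all $f\in\mathcal H^s$,*

$$\inf_{g\in\mathcal G_k}\|f-g\|_\infty\le C\big(k^{-s/d}+n^{-(d+1)/d}\big),$$

*where C depends on d, s and B.*

The proof applies the discretization method of DeVore and Ron (2010) to both the numerator and the denominator. It is given in Appendix A. Our main theorem shows that no choice of parameters removes the second term.

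**Theorem 3.4.** *Let $d\ge3$ be odd. There is a function $f_0\in C^\infty(\mathbb R^d)$, supported in the interior of X, such that for all $n\ge1$,*

$$\inf_{N\in\mathcal N_n}\|f_0-N\|_2\ge c\,n^{-(d+1)/d}.\tag{5}$$

*Moreover, for $s>0$ and $2\le p\le\infty$,*

$$\sup_{f\in\mathcal H^s}\ \inf_{N\in\mathcal N_n}\|f-N\|_p\asymp n^{-\min(s,\,d+1)/d}.\tag{6}$$

By (4), the operator $\mathcal L^\ell$ annihilates the numerator ND away from the centers. A good approximation of f therefore forces $\mathcal L^\ell(fD)$ to be small there. The difficulty is that the network chooses both $\mathcal L$ and D, and might choose them to produce cancellation. We exclude this in three ranges of B, using a different part of $f_0$ in each. The proof is given in Appendix B.

Together, these results give the exact order of $E_{k,n}$.

**Theorem 3.5.** *For $d\ge2$, $s>0$, $2\le p\le\infty$ and $1\le k\le n$,*

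$$E_{k,n}\asymp\begin{cases}k^{-s/d},& d\text{ even},\\[2pt] k^{-s/d}+n^{-(d+1)/d},& d\text{ odd}.\end{cases}$$

**Proof.** The upper bounds follow from Theorem 3.2 with k in place of n, and from Theorem 3.3 with $B=1$. Lemma 3.1 gives $E_{k,n}\ge ck^{-s/d}$. For odd d, a fixed positive multiple of $f_0$ belongs to $\mathcal H^s$. Since $\mathcal G_k\subset\mathcal N_n$, (5) gives $E_{k,n}\ge cn^{-(d+1)/d}$. □

Theorem 3.5 answers the question of the introduction:

(1) If d is even or $s\le d+1$, compression gains at most a constant factor.

(2) If d is odd and $s>d+1$, compression lowers the error from order $k^{-(d+1)/d}$ to order $k^{-s/d}$. The number of neurons necessary and sufficient for this has order $k^{s/(d+1)}$.

To pass to the excess error, we use the following bound on the sample error.

**Lemma 3.6** (*See Cucker & Smale, 2002, Theorem C\**). *Let $\mathcal C\subset C(X)$ be compact and convex, with $|g(x)-y|\le M'$ almost surely for all $g\in\mathcal C$. The least squares estimator $g_{\mathbf z}$ over $\mathcal C$ satisfies $\mathcal E(g_{\mathbf z})-\min_{\mathcal C}\mathcal E\le\epsilon$ with probability at least*

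$$1-\operatorname{Cov}\Big(\mathcal C,\frac{\epsilon}{24M'}\Big)\exp\Big(-\frac{m\epsilon}{288M'^2}\Big),$$

*where Cov denotes the covering number in the uniform norm.*

**Theorem 3.7.** *For $m\ge2$, put $k=\lceil(m/\ln m)^{d/(2s+d)}\rceil$. Let $n_*=\lceil k^{s/(d+1)}\rceil$ if d is odd and $s>d+1$, and let $n_*=k$ otherwise.*

*(i) There are a space $\mathcal G_k$ with at most $n_*$ neurons and a constant $R=R(d,s)$ with the following property. If $f_\rho\in\mathcal H^s$ and $0<\delta<1$, the least squares estimator over $\{g\in\mathcal G_k:\|g\|_\infty\le R\}$ satisfies*

$$\mathcal E(g_{\mathbf z})-\mathcal E(f_\rho)\le C\Big(\frac{\ln m}{m}\Big)^{2s/(2s+d)}+C\,\frac{\ln(1/\delta)}m$$

*with probability at least $1-\delta$. Here C also depends on M.*

*(ii) Let d be odd and $s>d+1$. There is one distribution with $f_\rho\in\mathcal H^s$ for which every network with excess error at most $C_1(\ln m/m)^{2s/(2s+d)}$ has at least $cn_*$ neurons. Here c also depends on $C_1$ and M.*

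**Proof.** Theorems 3.2 and 3.3 provide $\mathcal G_k$ and $g\in\mathcal G_k$ with $\|f_\rho-g\|_\infty\le Ck^{-s/d}$. Take $R=1+C$, so that $\|g\|_\infty\le R$. The ball of radius R in $\mathcal G_k$ has covering number at most $(1+2R/\eta)^k$ at scale η. Lemma 3.6 therefore bounds the sample error by $C(k\ln m+\ln(1/\delta))/m$, and (i) follows.

For (ii), let $\rho_X$ be uniform and let y be a small fixed multiple of $f_0(x)$. By (5), a network with n neurons and the stated excess error satisfies $n^{-2(d+1)/d}\le Ck^{-2s/d}$. □

## 4. Related work

### 4.1. Comparison with bounds for compressed regression

The excess error bound of Zhang et al. (2015) contains terms of order $k/m$ and $1/k$, apart from logarithms. Its best possible order is therefore $m^{-1/2}$. Like Maillard and Munos (2009), they compare a compressed space with the large space from which it came. Here it is compared with all spaces of k neurons, and Theorem 3.7 reaches the minimax exponent $2s/(2s+d)$ of Stone (1982) for every s.

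The hypotheses differ. Our upper bounds use designed centers, a deterministic matrix and no $\ell_1$ constraint on the coefficients. Our lower bounds hold for every matrix and all coefficients, so they also apply to random compression.

### 4.2. Comparison with saturation theorems

Schaback and Wendland (2002) proved saturation for thin plate spline interpolation in terms of the fill distance. Wenzel (2026) extended this to general kernels of finite smoothness, with a fixed kernel and quasi-uniform centers. For shallow networks with powers of the ReLU, Mao and Xu (2025) and Liu et al. (2026) obtained lower bounds that depend on the separation of the hidden parameters.

Theorem 3.4 concerns quotients of kernel sums and depends only on the number of neurons. Centers may collide or leave every bounded set, and B may tend to zero or to infinity. Testing against a differential operator on balls without centers is a standard idea in saturation theory. Testing a positive operator on a quadratic at its zero goes back to Korovkin (1960). The new part of the proof is the control of the denominator, uniformly in B.

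### 4.3. Comparison with approximation from exterior centers

Mhaskar (1996) obtained polynomials from finite differences of neurons, and Theorem 3.2 borrows this device. Density of translates with exterior centers was studied in one variable by Erwin, Ledford, and Pierce (2023). For even d, the kernel K is a fundamental solution of a nonlocal operator. Theorem 3.2 is thus related to the theorem of Dipierro, Savin, and Valdinoci (2017), by which solutions of the fractional Laplace equation are locally dense. It adds the optimal count of neurons for the normalized network, at any prescribed B.

## 5. Example and analysis

Table 1 evaluates Theorem 3.7 for $s=12$. An entry θ means a size of order $(m/\ln m)^\theta$.

**Table 1.** Network sizes in Theorem 3.7 for $s=12$.

| Dimension d | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Fitted coefficients k | 1/13 | 1/9 | 1/7 | 5/29 | 1/5 |
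| Neurons $n_*$ | 1/13 | 1/3 | 1/7 | 10/29 | 1/5 |

For odd d, no learning algorithm can reach the rate of Theorem 3.7 with a network of smaller order. Thus three inputs require more neurons than six inputs do to reach their respective rates.

The effect also appears at equal accuracy. In three variables, the function $f_0$ needs order $\epsilon^{-3/4}$ neurons for error ε. If a dummy fourth input is appended, Theorem 3.2 shows that $O(\epsilon^{-\theta})$ neurons suffice for every $\theta>0$.

## 6. Conclusions

For normalized exponential networks, compression improves the order of approximation exactly when the dimension is odd and the smoothness exceeds $d+1$. The cause is that $e^{-B|x|}$ is the fundamental solution of a differential operator only in odd dimensions. Neither normalization nor the choice of B overcomes the resulting saturation.

The construction for even d uses clustered centers outside X and gives no control of the coefficients, so it is a statement about approximation power and not about numerical stability. For even d, optimality has been proved among spaces chosen independently of the target. The case $d=1$ is not covered.

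## Appendix A. Proof of Theorem 3.3

**Proof.** Write $d=2\ell-1$. Constants may depend on B, and we may assume that n is large. Choose $h\asymp n^{-1/d}$ so that $\Xi=h\mathbb Z^d\cap[-4,4]^d$ has at most n points. These points are the centers.

Piecewise tensor Lagrange interpolation provides a bounded, compactly supported function λ such that $\sum_{\alpha\in\mathbb Z^d}\lambda(t-\alpha)P(\alpha)=P(t)$ for all polynomials P of degree at most $d+1$. In particular, $\int\lambda=1$. The kernel K is Lipschitz and $|\nabla^{d+2}K(z)|\le C|z|^{-d-1}$. Using the first fact when $|x-t|\le Ch$ and Taylor's formula otherwise, we get

$$\Big|K(x-t)-\sum_{a\in h\mathbb Z^d}\lambda\Big(\frac{t-a}h\Big)K(x-a)\Big|\le Ch\Big(1+\frac{|x-t|}h\Big)^{-d-1}.$$

For bounded v supported in $[-3,3]^d$, put $v_a=\int v(t)\lambda((t-a)/h)\,dt$ and $S_hv=\sum_{a\in\Xi}v_aK(\cdot-a)$. Integration in t gives

$$\sup|K*v-S_hv|\le Ch^{d+1}\sup|v|.\tag{7}$$

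We first replace the denominator by a smooth function. Let v be the indicator of $[-3,3]^d$. Then $|v_a|\le Ch^d$, and $v_a=h^d$ for $a\in[-2,2]^d$. Define

$$D_0=K*v+\sum_{a\in\Xi\setminus[-2,2]^d}(h^d-v_a)K(\cdot-a).$$

By (7), $|h^dD-D_0|\le Ch^{d+1}$. Since $K*v=\int K-K*(1-v)$, every derivative of $D_0$ is bounded on $[-3/2,3/2]^d$, uniformly in h. Also $h^dD\ge c$ on X.

Let χ be a smooth cutoff supported in $[-3/2,3/2]^d$ and equal to 1 on X. The linear map

$$\mathcal Sw=\frac{S_h\big(\mathcal L^\ell(\chi wD_0)\big)}{\gamma_dB\,h^dD}$$

takes values in $\operatorname{span}\{\phi_j\}$. By (4) and (7),

$$\|w-\mathcal Sw\|_\infty\le Cn^{-(d+1)/d}\|w\|_{C^{d+1}(\mathbb R^d)}.$$

For $f\in\mathcal H^s$, extend $\chi f$ with period 4 in each variable. Convolve it with $q^d\psi(q\,\cdot)$, where $\hat\psi$ is smooth, compactly supported and equal to 1 near the origin. If $q=ck^{1/d}$ with c small, the result w lies in a fixed space U of trigonometric polynomials with $\dim U\le k$. Taylor's formula and the vanishing moments of ψ give

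$$\|f-w\|_\infty\le Ck^{-s/d},\qquad \|w\|_{C^{d+1}(\mathbb R^d)}\le Ck^{\max(d+1-s,\,0)/d}.$$

Since $k\le n$, it follows that $\|f-\mathcal Sw\|_\infty\le C(k^{-s/d}+n^{-(d+1)/d})$. Finally, $\mathcal S(U)$ is a subspace of $\operatorname{span}\{\phi_j\}$ of dimension at most k, so it has the form $\mathcal G_k$. □

## Appendix B. Proof of Theorem 3.4

Throughout, $d=2\ell-1\ge3$. Constants are independent of B unless otherwise stated. We first prove three lemmas.

Let $\mathcal M_rv(x)$ be the mean of v over the sphere $|y-x|=r$, and put $\mu(r)=e^{Br}(1+Br)^{-(d-1)/2}$.

**Lemma B.1.** *For all x, we have $\mathcal M_rK_j(x)\le C\mu(r)K_j(x)$. If $|x-a_j|\ge2r$, then*

$$\mathcal M_rK_j(x)\ge c\mu(r)K_j(x),\qquad \mathcal M_r(1/K_j)(x)\le C\mu(r)/K_j(x).$$

*If in addition $B=1$, $r\ge1$ and $x_1=0$, the mean of $y_1^2K_j(y)$ over $|y-x|=r$ is at least $cr\mu(r)K_j(x)$.*

**Proof.** Put $w=x-a_j$ and $z=y-x$. Let ϑ be the angle between z and $-w$, with any fixed direction in place of $-w$ if $w=0$. For fixed $c'>0$, the spherical mean of $e^{-c'Br\vartheta^2}$ has order $(1+Br)^{-(d-1)/2}$. The first assertion now follows from $|w+z|\ge|w|-r\cos\vartheta$.

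If $|w|\ge2r$, the law of cosines gives

$$|w+z|-(|w|-r)\asymp r\vartheta^2,\qquad |w|+r-|w+z|\asymp r(\pi-\vartheta)^2 .$$

These relations prove the two displayed bounds.

For the last assertion, consider the cap $\vartheta\le r^{-1/2}$. Its relative measure has order $r^{-(d-1)/2}$, and $K_j(y)\ge ce^rK_j(x)$ on it. With $v=w/|w|$, the mean of $z_1^2$ at fixed ϑ is

$$r^2\Big(v_1^2\cos^2\vartheta+\frac{1-v_1^2}{d-1}\sin^2\vartheta\Big).$$

Its average over the cap is at least cr. □

The next lemma deals with regions that contain no centers.

**Lemma B.2.** *Let G be smooth, let N be a network with denominator D, and let $q\ge\ell$ be an integer. Let H be a bounded measurable set at distance at least 3r from the centers, and let $H_r$ be its r-neighborhood. If $\mathcal L^q(GD)\ge\lambda D$ on $H_r$ with $\lambda>0$, then*

$$\lambda|H|\le C_q\,(B/r+r^{-2})^q\,\|G-N\|_{L^1(H_r)}.$$

**Proof.** Fix a nonzero $\psi\ge0$ in $C_c^\infty(1/2,1)$, and put $\Psi(z)=\psi(|z|/r)K(z)$. On radial functions of $t=|z|$,

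$$\mathcal L(e^{-Bt}v)=e^{-Bt}\Big(2Bv'+\frac{B(d-1)}tv-v''-\frac{d-1}tv'\Big).$$

Hence $|\mathcal L^q\Psi|\le C_q(B/r+r^{-2})^qK$, with support in $r/2\le|z|\le r$.

Set $\Gamma=r^d(1+Br)^{-(d-1)/2}$. Since $\mathcal L^q(ND)=0$ on $H_r$, Lemma B.1 and integration by parts give, for $x\in H$,

$$c\lambda\Gamma D(x)\le\lambda(\Psi*D)(x)\le\int\mathcal L^q\Psi(x-y)\,(G-N)(y)\,D(y)\,dy.\tag{8}$$

The Cauchy–Schwarz inequality gives $1/D(x)\le\sum_j\phi_j(y)^2/K_j(x)$. For $y\in H_r$ and $t\le r$, Lemma B.1 then yields $\mathcal M_t(1/D)(y)\le C\mu(t)/D(y)$. Therefore

$$\int_{r/2\le|x-y|\le r}K(x-y)\frac{D(y)}{D(x)}\,dx\le C\Gamma .$$

Dividing (8) by $D(x)$ and integrating over H proves the lemma. □

To include the neighborhoods of the centers, we use the commutator

$$u=\mathcal L^\ell(GD)-G\,\mathcal L^\ell D=\sum_{|\alpha|\ge1,\ |\alpha|+|\beta|\le2\ell}c_{\alpha\beta}(B)\,\partial^\alpha G\,\partial^\beta D.\tag{9}$$

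The coefficients are polynomials in B. For $B\le B_0$ and $|\beta|\ge1$,

$$|\partial^\beta K(z)|\le C(B_0,\beta)\,\big(1+|z|^{1-|\beta|}\big)K(z).\tag{10}$$

Since $|\beta|\le d$ in (9), the distribution u is a locally integrable function. Away from the centers, it equals $\mathcal L^\ell((G-N)D)$.

For a unit cube Q with midpoint $x_Q$, let $Q^*$ be the concentric closed cube of side 3. Let $\nu_Q$ be the number of centers in $Q^*$. Fix $J=4\ell(d+2)$.

**Lemma B.3.** *Let $B\le B_0$, and let ω bound the derivatives of G of orders $1,\dots,J+2\ell$ on $Q^*$. Put $I_Q=\|u\|_{L^1(Q)}/D(x_Q)$. With constants depending on $B_0$, we have $I_Q\le C\omega$ and, for $0<\theta\le1$,*

$$I_Q\le C\big(\omega\theta^{1/2}+\theta^{-2\ell}(1+\nu_Q)^{2\ell/d}\|G-N\|_{L^1(Q^*)}\big).\tag{11}$$

*If $\nu_Q=0$, then $\theta^{1/2}$ may be replaced by $\theta^J$.*

**Proof.** Write $u=\sum_ju_j$, where $u_j$ is (9) with $K_j$ in place of D. By (1) and (10), on $Q^*$ we have

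$$|u_j(x)|\le C\omega K_j(x_Q)\big(1+|x-a_j|^{1-d}\big),\qquad |\nabla u_j(x)|\le C\omega K_j(x_Q)\big(1+|x-a_j|^{-d}\big).$$

The first inequality gives, for measurable $E\subset Q$,

$$\|u\|_{L^1(E)}\le C\omega D(x_Q)|E|^{1/d}.\tag{12}$$

In particular, $I_Q\le C\omega$. For $|z|\le1/2$, use the first inequality where $|x-a_j|\le2|z|$ and the second elsewhere. This gives

$$\|u(\cdot+z)-u\|_{L^1(Q)}\le C\omega D(x_Q)\,|z|\ln(1/|z|).$$

Let ψ be smooth and supported in $|z|<1/2$, with integral 1 and vanishing moments of orders $1,\dots,J-1$. Put $r=\theta(1+\nu_Q)^{-1/d}$ and $\psi_r=r^{-d}\psi(\cdot/r)$. Then

$$\|u-u*\psi_r\|_{L^1(Q)}\le C\omega D(x_Q)\theta^{1/2}.\tag{13}$$

Let E consist of the points of Q within distance r of a center, so that $|E|\le C\theta^d$. On $Q\setminus E$ we have $u*\psi_r=((G-N)D)*\mathcal L^\ell\psi_r$. Hence

$$\|u*\psi_r\|_{L^1(Q\setminus E)}\le Cr^{-2\ell}D(x_Q)\|G-N\|_{L^1(Q^*)}.$$

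Together with (12) and (13), this proves (11).

If $\nu_Q=0$, then E is empty and $|\nabla^Ju|\le C\omega D(x_Q)$ within distance 1/2 of Q. Taylor's formula then improves $\theta^{1/2}$ to $\theta^J$ in (13). □

**Proof of Theorem 3.4.** The set $\mathcal N_n$ is invariant under translations and dilations of the variable, and under addition of constants. We may therefore take $X=[-10,10]^d$. Let $o_\pm=(\pm3,0,\dots,0)$. Choose a smooth $F\ge0$ that equals 1 outside $[-5,5]^d$ and satisfies

$$F(x)=\begin{cases}|x-o_+|^{2\ell},&|x-o_+|\le1,\\ |x-o_-|^2,&|x-o_-|\le1,\\ x_1^2,&|x|\le1.\end{cases}$$

Set $f_0=F-1$. For $N\in\mathcal N_n$, write $\varepsilon=\|F-N\|_2$ and $h=n^{-1/d}$. We must show that $\varepsilon\ge ch^{2\ell}$. Since the sets $\mathcal N_n$ increase with n, it suffices to treat large n. The constant $B_0\ge1$ will be fixed in Case 3, depending only on d.

**Case 1: $B\le B_0$.** In this case constants may depend on $B_0$. Take $G=F$ in (9), and let Q have midpoint $o_+$. On the ball $|x-o_+|\le r\le1/2$, the terms with $|\alpha|=2\ell$ sum to $(-1)^\ell(\Delta^\ell F)D$, and $\Delta^\ell F$ is a positive constant.

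For any other term, put $i=\max(1,|\beta|)$. Then $|\partial^\alpha F|\le Cr^i$ on this ball. By (1) and (10), the integral of $|\partial^\beta D|$ over the ball is at most $Cr^{d+1-i}D(o_+)$. Thus $I_Q\ge cr^d-Cr^{d+1}$, and a small fixed r gives $I_Q\ge c$. Taking a small fixed θ in (11), we obtain

$$\varepsilon\ge c(1+\nu_Q)^{-2\ell/d}\ge c'h^{2\ell}.\tag{14}$$

**Case 2: $B\ge h^{-2/(\ell+1)}$.** Put $\mathcal D=2\nabla_x\cdot\nabla_y+\Delta_x$. Away from $a_j$, the product rule gives

$$\mathcal L^q(FK_j)(x)=\sum_{i=0}^q\binom qi\Big[(-\mathcal D)^i\big(F(x)\,\mathcal L^{q-i}K_j(y)\big)\Big]_{y=x}.\tag{15}$$

Each factor $\mathcal D$ differentiates F at least once and the function of y at most once. Where $F=|x-o|^{2t}$ for an integer t, the terms with $i>2t$ therefore vanish, and

$$\mathcal D^{2t}\big(F(x)w(y)\big)=4^t(2t)!\,\Delta^tw(y).$$

(a) Suppose that no center lies within distance $R_0$ of X, where $R_0\ge2$ is a large constant. In this part we use only $B\ge1$. By (2) and (3), on X we have

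$$|\partial^\beta\mathcal L^iK_j|\le CB^{i+|\beta|}R_0^{-i}K_j\qquad(i,|\beta|\le2\ell).$$

Apply (15) with $q=2\ell$ on the unit ball about $o_+$. Each term with $i<2\ell$ is at most $CB^{2\ell}R_0^{-1}K_j$ in absolute value. Since $\Delta=B^2-\mathcal L$, the last term equals $4^\ell(2\ell)!\,B^{2\ell}(1+O(R_0^{-1}))K_j$.

Fix $R_0$ so large that $\mathcal L^{2\ell}(FD)\ge B^{2\ell}D$ on this ball. Lemma B.2, with $r=1/2$ and H the ball of radius 1/2 about $o_+$, gives $\varepsilon\ge c$.

(b) Suppose that some center lies within distance $R_0$ of X. Apply (15) with $q=\ell+1$ on the unit ball about $o_-$. Since $\mathcal L^\ell K_j=0$ away from $a_j$, only the term $i=2$ remains. By (2) and (3),

$$\mathcal L^{\ell+1}(FK_j)=4\ell(\ell+1)B^2\mathcal L^{\ell-1}K_j\ge B^{\ell+1}|x-a_j|^{1-\ell}K_j .$$

For large n we have $ne^{-B}\le1$. Hence, for $x\in X$, the centers within distance $R_0+\operatorname{diam}X+1$ of x supply at least half of $D(x)$. It follows that $\mathcal L^{\ell+1}(FD)\ge cB^{\ell+1}D$ on the unit ball about $o_-$, away from the centers.

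Let $r=c_0h$. Let H consist of the points with $|x-o_-|\le1/2$ that are at distance at least 3r from all centers. For small fixed $c_0$, we have $|H|\ge c$. Lemma B.2 gives

$$\varepsilon\ge c\min(h,Bh^2)^{\ell+1}\ge ch^{2\ell}.$$

**Case 3: $B_0<B<h^{-2/(\ell+1)}$.** We assume $\varepsilon\le h^{2\ell}$ and derive a contradiction when $B_0$ is large. No constant in this case depends on $B_0$.

*Step 1. Rescaling.* Put $G(x)=B^2F(x/B)$ and $\zeta(x)=B^2(F-N)(x/B)$. From now on, the kernel, the centers, D and $\mathcal L$ refer to the rescaled network. Thus $K=e^{-|x|}$, and B is just a large number. On the dilated cube BX,

$$\|\zeta\|_{L^2}\le B^{2+d/2}h^{2\ell},\qquad \|\zeta\|_{L^1}\le CB^{d+2}h^{2\ell}\le CB^{2\ell+1-\ell(\ell+1)}\le CB^{-1}.\tag{16}$$

The last step uses $\ell\ge2$.

The derivatives of G of each order at least two are bounded independently of B. Since $G\ge0$ and its Hessian is bounded, Taylor's formula gives $|\nabla G|\le C\sqrt G$. Thus $\sqrt G$ is Lipschitz with constant C. Lemma B.3, for kernel parameter 1, applies with

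$$\omega_Q=C\big(1+\sqrt{G(x_Q)}\big)\le C'B.$$

Let $W=\sum_jG(a_j)K_j$. By (4) and (9),

$$GD-W=\gamma_d^{-1}K*u.\tag{17}$$

Indeed, both sides are bounded and have the same image under $\mathcal L^\ell$, which is injective on tempered distributions.

Cover $[-5B,5B]^d$, which contains the support of u, by at most $CB^d$ unit lattice cubes Q with $Q^*\subset BX$. By (1), the contribution of Q to (17) is at most

$$CI_QK(x-x_Q)D(x_Q)\le CI_QD(x)\tag{18}$$

in absolute value. For $\nu_Q\ge1$, put

$$t_Q=\nu_Q^{2\ell/d}\|\zeta\|_{L^2(Q^*)},\qquad \gamma=\frac1{4\ell+1}.$$

Lemma B.3 gives

$$I_Q\le C\omega_Q\min(1,t_Q^\gamma),\tag{19}$$

where we take $\theta=t_Q^{2\gamma}$ if $0<t_Q\le1$ and let $\theta\to0$ if $t_Q=0$.

*Step 2. Summing over the cubes.* Fix $b=2+d/2+(d+2)/\gamma$ and put $T=\ln(2B^b)$. There are three kinds of cubes.

First, let $\nu_Q=0$. Use the last assertion of Lemma B.3 with $\theta=B^{-1/(4\ell)}$. By (16), the sum of $I_Q$ over these cubes is at most

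$$C\big(B^{d+1}\theta^J+\theta^{-2\ell}B^{-1}\big)\le CB^{-1/2}.$$

Second, let $\nu_Q\ge1$ and $D(x_Q)\le nB^{-b}$. Since $\nu_Q\le CD(x_Q)$, (16) gives $t_Q\le CB^{2+d/2-b}$. By (19), the sum of $I_Q$ over these cubes is at most $CB^{-1}$.

Third, let $\nu_Q\ge1$ and $D(x_Q)>nB^{-b}$. The centers farther than T from $x_Q$ supply less than half of $D(x_Q)$. By (1),

$$K(x-x_Q)D(x_Q)\le2\sum_{|a_j-x_Q|\le T}K_j(x).$$

Each center occurs in this sum for at most $CT^d$ cubes, and these cubes satisfy $\omega_Q\le C(T+\sqrt{G(a_j)})$. Let $\tau_j$ be the largest value of $\min(1,t_Q^\gamma)$ among them, or zero if there are none. By the left side of (18) and by (19), the cubes of the third kind contribute at most

$$\sum_jCT^d\tau_j\Big(T+\sqrt{G(a_j)}\Big)K_j\le\sum_j\Big(\tfrac12G(a_j)+CT^{2d}\tau_j\Big)K_j .$$

Call Q *bad* if $\nu_Q\ge1$ and $t_Q>B^{-1/12}$. Let V be the sum of $K_j$ over the centers within distance T of the midpoint of a bad cube. Every other center has $\tau_j\le B^{-\gamma/12}$. We have proved that, on all of $\mathbb R^d$,

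$$|GD-W|\le\tfrac12W+\eta D+\Lambda V,\tag{20}$$

where $\eta=C(B^{-1/2}+T^{2d}B^{-\gamma/12})$ and $\Lambda=CT^{2d}$.

*Step 3. A zero of G far from the bad cubes.* Let $\sigma=(3/2+1/d)^{-1}$, so that $2\ell\sigma/d+\sigma/2=1$. Since $\sum_Q\nu_Q\le Cn$, Hölder's inequality and (16) give

$$\sum_Qt_Q^\sigma\le\Big(\sum_Q\nu_Q\Big)^{2\ell\sigma/d}\Big(\sum_Q\|\zeta\|_{L^2(Q^*)}^2\Big)^{\sigma/2}\le CB^{(2+d/2)\sigma}.$$

The number of bad cubes is therefore at most

$$CB^{(2+d/2+1/12)\sigma}\le CB^{d-1-1/22}.$$

To check the last inequality, note that $(d-1-1/22)/\sigma-(2+d/2+1/12)$ vanishes at $d=3$ and increases with d.

Put $R=T^{2d+1}$. The disc $\{x_1=0,\ |x|\le B/2\}$ has $(d-1)$-dimensional volume $cB^{d-1}$, while R grows like a power of $\ln B$. For large B, the disc thus contains a point $x^*$ at distance more than 3R from the midpoints of all bad cubes. Every center that occurs in V is then at distance at least 2R from $x^*$. Moreover, $G(y)=y_1^2$ for $|y-x^*|\le R$.

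*Step 4. The contradiction.* The function $Z=\frac32W+\eta D+\Lambda V$ is a combination of the $K_j$ with positive coefficients. By (20), $GD\le Z$ everywhere. Since $G(x^*)=0$, (20) also gives $W(x^*)\le2\eta D(x^*)+2\Lambda V(x^*)$. Hence

$$Z(x^*)\le4\eta D(x^*)+4\Lambda V(x^*).\tag{21}$$

Let $y=x^*+(1,0,\dots,0)$, so that $G(y)=1$. By (1),

$$Z(x^*)\ge e^{-1}Z(y)\ge e^{-1}D(y)\ge e^{-2}D(x^*).$$

Next, $GV\le GD\le Z$. The first and last assertions of Lemma B.1 give

$$cR\,\mu(R)V(x^*)\le\mathcal M_R(GV)(x^*)\le\mathcal M_RZ(x^*)\le C\mu(R)Z(x^*).$$

Inserting these two estimates in (21) and dividing by $Z(x^*)>0$, we obtain

$$1\le4e^2\eta+C\Lambda/R\le C(\eta+1/T).$$

The right side tends to zero as $B\to\infty$. Fixing $B_0$ large enough gives the contradiction, and (5) is proved.

**Proof of (6).** The upper bound is Theorem 3.3 with $k=n$. In view of (5), it remains to prove the lower bound $cn^{-s/d}$.

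Let Y be the $R_0$-neighborhood of X. Every network with no center in Y satisfies $\|f_0-N\|_2\ge c$, whatever its size. This follows from (14) when $B\le1$ and from Case 2(a) when $B\ge1$.

Choose $r\asymp n^{-1/d}$ and 2n disjoint sets $y_i+rY\subset X$. For small fixed $c_1>0$, the function

$$f(x)=c_1r^s\sum_{i=1}^{2n}f_0\Big(\frac{x-y_i}r\Big)$$

belongs to $\mathcal H^s$. For any $N\in\mathcal N_n$, at least n of these sets contain no center. Rescaling on each of them gives $\|f-N\|_2^2\ge cn\,r^{2s+d}\ge c'n^{-2s/d}$. □
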